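\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathds{1}}
\newcommand{\SEP}{\mathcal{S}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Er}{E_R^\infty}
\newcommand{\Em}{E_{R,\max}}
\newcommand{\hs}{h_{\SEP}}
\newcommand{\DM}{D_{\mathrm{M}}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Entanglement in infinite dimensions via dimension-free bounds on regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much regularisation can lower the relative entropy of entanglement. In any dimension, a state with regularised value $x$ has single-copy value at most $2x+O(\log x)$ for large $x$ and at most $(1+o(1))\,x\log(1/x)$ for small $x$. The factor $2$ is optimal, and the order $x\log(1/x)$ is attained by two qubits, so no purely multiplicative bound exists. The upper bounds combine Frenkel's integral representation with the recently established weak multiplicativity of separable tests. For finitely many parties with separable Hilbert spaces, and with no assumption on energy, entropy or robustness, we deduce that: (1)~the regularised relative entropy of entanglement is the limit of its values on finite-dimensional truncations; (2)~it is lower semi-continuous everywhere, and it converges along every convergent sequence of states on which the single-copy measure converges to its finite value at the limit; (3)~the generalised quantum Stein's lemma for entanglement testing holds for every state; and (4)~for an entangled target, the quotient of the regularised measures bounds the LOCC transformation rate and equals the rate under asymptotically non-entangling operations, unless both measures are infinite. A one-mode example shows that the Brand\~ao--Plenio axioms alone imply neither lower semi-continuity nor the unrestricted Stein's lemma.
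\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Frenkel~\cite{Frenkel} found a way of writing the quantum \deff{relative entropy} $D(\rho\|\omega)\coloneqq\Tr\rho(\log\rho-\log\omega)$ in terms of binary tests. In the form given by Hirche and Tomamichel~\cite{HT}, it reads
\begin{equation}
D(\rho\|\omega)=\int_1^\infty \dd\gamma\left(\frac{E_\gamma(\rho\|\omega)}{\gamma}+\frac{E_\gamma(\omega\|\rho)}{\gamma^2}\right),\qquad E_\gamma(\rho\|\omega)\coloneqq\Tr(\rho-\gamma\omega)_+\,.
\label{frenkel}
\end{equation}
Logarithms are natural throughout. Berta, Lami, and Tomamichel~\cite{BLT} derived from~\eqref{frenkel} a semi-continuity bound in which the dimension does not appear, and used it to constrain entanglement transformations of infinite-dimensional systems. Our aim is to remove the regularity assumptions from that theory.

Consider $K\geq2$ parties with separable Hilbert spaces. The set $\SEP$ of \deff{separable states} is the closed convex hull of the fully product states; for several copies, each party holds all of its own shares. The \deff{relative entropy of entanglement}~\cite{Vedral} and its \deff{regularisation} are
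\begin{equation}
E_R(\rho)\coloneqq\inf_{\omega\in\SEP}D(\rho\|\omega)\,,\qquad \Er(\rho)\coloneqq\lim_{n\to\infty}\frac1n\,E_R\big(\rho^{\otimes n}\big)\,.
\end{equation}
If $E_R(\rho)<\infty$, the limit exists by sub-additivity. Otherwise all terms are infinite, by data processing. We also need the \deff{logarithmic robustness} $\Em(\rho)\coloneqq\inf\{L:\rho\leq e^L\omega,\ \omega\in\SEP\}$.

In finite dimensions, $\Er$ is continuous~\cite{Christandl} and is the optimal error exponent of entanglement testing. The latter fact is the generalised quantum Stein's lemma~\cite{BP-Stein,HY,Lami}. Moreover, the rate at which local operations and classical communication (LOCC) convert $\rho$ into an entangled state $\sigma$ obeys
\begin{equation}
R_{\mathrm{LOCC}}(\rho\to\sigma)\leq\frac{\Er(\rho)}{\Er(\sigma)}\,,
\label{rate_informal}
\end{equation}
and asymptotically non-entangling operations attain the right-hand side~\cite{BP-rev}.

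The known extensions to infinite dimensions are conditional. Eq.~\eqref{rate_informal} is proved in~\cite[Proposition~16]{BLT} when $\Em(\sigma)<\infty$. Gao~\cite{Gao}, again using~\eqref{frenkel}, proved the generalised Stein's lemma on von Neumann algebras for states at finite relative entropy from the alternative hypothesis, and noted that his theorem leaves the remaining case untreated. Lami and Shirokov~\cite{LS} showed that the single-copy measure $E_R$ is always lower semi-continuous. For $\Er$, Shirokov~\cite{Shirokov} obtained approximation and continuity results under additional hypotheses on the states.

The obstacle to dropping such hypotheses is a question about finite-dimensional states. Suppose that there were states $\rho_j$ for which both $E_R(\rho_j)$ and $E_R(\rho_j)/\Er(\rho_j)$ diverge. A suitably weighted direct sum of them would have $\Er=\infty$, although $\Er$ would stay bounded on all its truncations. We therefore need to know how far $\Er$ can fall below $E_R$, uniformly in the dimension. Our main result, Theorem~\ref{main_thm}, answers this. Writing $x=\Er(\rho)$, every state satisfies
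\begin{equation}
E_R(\rho)\leq 2x+\log(2x+2)+3\,,\qquad\text{and}\qquad E_R(\rho)\leq x\log\frac1x+16x\quad\text{if } x\leq\frac12\,.
\label{main_informal}
\end{equation}
The leading term is optimal in the first bound, and optimal within a factor of two in the second. In particular, the ratio $E_R/\Er$ is unbounded already for two qubits, while for highly entangled states it cannot exceed $2+o(1)$.

One ingredient of the proof is the weak multiplicativity of separable tests. This property was studied by Montanaro~\cite{Montanaro} and was recently proved in general~\cite{Pairing}; see also~\cite{CEMI} for consequences concerning faithfulness and threshold repetition. It gives lower bounds on $\Er$ in terms of single-copy measurements. Binary measurements taken one at a time do not suffice to control $E_R$, because they bound $E_\gamma$ only by a multiple of $1/\log\gamma$, for which~\eqref{frenkel} diverges. We merge the optimal tests for all $\gamma$ into a single observable that controls the entire tail of the integral.

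Section~\ref{sec:main} contains the proof of~\eqref{main_informal} and of its optimality. In Sections~\ref{sec:approx} and~\ref{sec:cont} we deduce that $\Er$ is determined by finite-dimensional truncations and is lower semi-continuous on all states, and we regularise the dimension-free semi-continuity bound for $E_R$ from~\cite{BLT}. Sections~\ref{sec:stein} and~\ref{sec:rates} treat entanglement testing and transformation rates. For states with finite $E_R$, the statements there follow from~\cite{Gao} and the construction of~\cite{BP-rev}; our contribution is to remove that restriction. Section~\ref{sec:axioms} shows that in another natural resource theory the restriction cannot be removed.

\section{A dimension-free bound on the effect of regularisation}\label{sec:main}

We begin with the result on which the applications rest.

\begin{thm}\label{main_thm}
Let $\rho$ be a state of $K\geq2$ parties with separable Hilbert spaces, and let $x\coloneqq\Er(\rho)$. Then
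\begin{align}
E_R(\rho)&\leq 2x+\log(2x+2)+3\,,\label{large}\\
E_R(\rho)&\leq x\log\frac1x+16x\qquad\text{if } x\leq\tfrac12\,,\label{small}
\end{align}
where the right-hand side of~\eqref{small} is $0$ at $x=0$. Conversely:
\begin{itemize}
\item[(a)] for every $x\geq\log2$ there is a finite-dimensional bipartite state with $\Er\leq x$ and $E_R\geq 2x-\log4$;
\item[(b)] for every $\eta>0$ and all sufficiently small $x>0$ there is a two-qubit state with $\Er\leq x$ and $E_R\geq\big(\frac12-\eta\big)\,x\log\frac1x$.
\end{itemize}
\end{thm}

\begin{rem}\label{faithful_rem}
By~(b), there is no constant $C$ such that $E_R\leq C\Er$ for all two-qubit states. On the other hand, \eqref{small} and Pinsker's inequality recover the known fact~\cite{BP-Stein,Piani} that $\Er$ vanishes only on separable states.
\end{rem}

We need two lemmas. For a bounded operator $M\geq0$, set $\hs(M)\coloneqq\sup_{\omega\in\SEP}\Tr\omega M$.

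\begin{lemma}[Weak multiplicativity~\cite{Pairing}]\label{wm_lemma}
If $M\geq0$ acts on a finite-dimensional $K$-partite system, then $\hs\big(M^{\otimes n}\big)\leq\hs\big(M^2\big)^{n/2}$ for all $n\geq1$.
\end{lemma}

This is a form of the multiplicativity under conjugate pairing established in~\cite{Pairing}, and we claim no novelty for it. For completeness, Appendix~\ref{app} proves the version stated here.

The second lemma compares $D$ with the \deff{measured relative entropy}, which we define through its variational expression~\cite{BFT}:
\begin{equation}
\DM(\rho\|\omega)\coloneqq\sup_{M>0}\big\{\Tr\rho\log M-\Tr\omega M+1\big\}\,.
\label{DM}
\end{equation}

\begin{lemma}\label{gap_lemma}
Let $\rho,\omega$ be finite-dimensional states with $\DM(\rho\|\omega)\leq m$, where $0<m<\infty$. Then
\begin{equation}
D(\rho\|\omega)\leq m+\log(m+2)+3\,,\qquad\text{and}\qquad D(\rho\|\omega)\leq\frac m2\log\frac1m+8m\quad\text{if } m\leq1\,.
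\label{gap}
\end{equation}
\end{lemma}

\begin{proof}
Write $E_\gamma=E_\gamma(\rho\|\omega)$. We first show that for all $a\geq1$ and $\kappa>0$,
\begin{equation}
\int_{a+\kappa}^\infty\frac{\dd\gamma}{\gamma}\,E_\gamma\leq\Big(1+\frac1\kappa\Big)(m+E_a)\,.
\label{tail}
\end{equation}
Let $P_\gamma$ be the projector onto the support of $(\rho-\gamma\omega)_+$, and for $b\geq a$ put $X_b\coloneqq\int_a^b\dd\gamma\,P_\gamma$. (Integrals of this kind occur in the operator layer cake theorem~\cite{ChengLiu}.) The function $E_\gamma=\max_{0\leq P\leq\id}\Tr P(\rho-\gamma\omega)$ is convex and non-increasing in $\gamma$, and $-\Tr\omega P_\gamma$ is a subgradient of it. Hence $\Tr\omega X_b=E_a-E_b\leq E_a$.

For $1\leq s\leq(b-a)/\kappa$ we have
\begin{equation}
\Tr\rho\,\frac{X_b}{X_b+s}\overset{\text{(i)}}{\geq}\Tr\rho\,\frac{X_{a+\kappa s}}{X_{a+\kappa s}+s}\overset{\text{(ii)}}{\geq}\frac{\Tr\rho X_{a+\kappa s}}{(\kappa+1)s}\overset{\text{(iii)}}{\geq}\frac{\kappa}{\kappa+1}\,E_{(a+\kappa)s}\,.
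\end{equation}
Step~(i) is the operator monotonicity of $y\mapsto y/(y+s)$. Step~(ii) uses $0\leq X_{a+\kappa s}\leq\kappa s\id$. Step~(iii) holds because $\Tr\rho P_\gamma\geq E_\gamma\geq E_{(a+\kappa)s}$ whenever $\gamma\leq a+\kappa s$. Choosing $M=\id+X_b$ in~\eqref{DM} now gives
\begin{equation}
m+E_a\geq\Tr\rho\log(\id+X_b)=\int_1^\infty\frac{\dd s}{s}\,\Tr\rho\,\frac{X_b}{X_b+s}\geq\frac{\kappa}{\kappa+1}\int_1^{(b-a)/\kappa}\frac{\dd s}{s}\,E_{(a+\kappa)s}\,,
\end{equation}
and~\eqref{tail} follows as $b\to\infty$.

For the first bound in~\eqref{gap}, take $a=1$ and $\kappa=m+1$, and recall that both $E_\gamma(\rho\|\omega)$ and $E_\gamma(\omega\|\rho)$ are at most $1$. The first term of~\eqref{frenkel} contributes at most $m+2$ on $[m+2,\infty)$ and at most $\log(m+2)$ on $[1,m+2]$. The second term contributes at most $1$.

Now let $m\leq1$. Given a projector $P$, set $p=\Tr\rho P$ and $q=\Tr\omega P$. The choice $M=\id+(y-1)P$ in~\eqref{DM} yields $m\geq p\log y-(y-1)q$ for every $y>0$. For $\gamma>1$ we use this with $y=2\gamma-1$ and with $y=\gamma^{-2}$. Since $\log(2\gamma-1)\geq2(1-\gamma^{-1})$ and $2\log\gamma\leq\gamma-\gamma^{-1}$, we obtain
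\begin{equation}
m\geq2(1-\gamma^{-1})(p-\gamma q)\,,\qquad m\geq(1-\gamma^{-2})(q-\gamma p)\,.
\end{equation}
Optimising~\eqref{DM} over positive combinations of $P$ and $\id-P$ also shows that $m\geq d_2(p\|q)\geq2(p-q)^2$, where $d_2$ is the binary relative entropy. As $2(1-\gamma^{-1})\geq1-\gamma^{-2}$, these estimates imply
\begin{equation}
\max\big\{E_\gamma(\rho\|\omega),\,E_\gamma(\omega\|\rho)\big\}\leq\min\Big\{\sqrt{m/2}\,,\ \frac{m}{1-\gamma^{-2}}\Big\}\,.
\label{pointwise}
\end{equation}
We split~\eqref{frenkel} at $\gamma_0\coloneqq1+\sqrt m$. On $[3,\infty)$ we bound its first term by~\eqref{tail} with $a=2$ and $\kappa=1$, and everywhere else we use~\eqref{pointwise}. This gives
\begin{equation}
\begin{aligned}
D(\rho\|\omega)&\leq\sqrt2\,m+m\int_{\gamma_0}^3\frac{\gamma\,\dd\gamma}{\gamma^2-1}+2\Big(m+\frac{4m}{3}\Big)+m\int_{\gamma_0}^\infty\frac{\dd\gamma}{\gamma^2-1}\\
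&\leq\Big(\sqrt2+\frac{14}{3}\Big)m+\frac m2\log\frac{4}{\sqrt m}+\frac m2\log\frac{3}{\sqrt m}\ \leq\ \frac m2\log\frac1m+8m\,,
\end{aligned}
\end{equation}
which is the second bound.
\end{proof}

To pass to infinite dimensions we use truncations. Call a channel \deff{free} if all its tensor powers map separable states to separable states. Free channels cannot increase $E_R$, $\Er$ or $\Em$, and local isometries leave them unchanged. For each party $i$, fix finite-rank projectors $P_k^{(i)}$ that increase strongly to the identity, and enlarge the local space by an orthogonal flag vector $\ket{f}$. The \deff{truncation channels} are
\begin{equation}
\Lambda_k(X)\coloneqq\Pi_kX\Pi_k+\Tr\big[(\id-\Pi_k)X\big]\,\ketbra{f}^{\otimes K}\,,\qquad\Pi_k\coloneqq\bigotimes\nolimits_{i=1}^KP_k^{(i)}\,.
\label{truncation}
\end{equation}
They are free, because $\id-\Pi_k$ is a sum of product projectors. They have finite-dimensional output, and they satisfy $\Lambda_k\circ\Lambda_{k+1}=\Lambda_k$ and $\Lambda_k(\rho)\to\rho$ in trace norm. Lami and Shirokov~\cite{LS} proved that $E_R$ is lower semi-continuous in trace norm on all $K$-partite states. Together with monotonicity, this gives
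\begin{equation}
\lim_{k\to\infty}E_R\big(\Lambda_k(\rho)\big)=E_R(\rho)\in[0,\infty]\,.
\label{ER_approx}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main_thm}]
Suppose first that $\rho$ is finite dimensional. For $M>0$ and any separable state $\omega_n$ on $n$ copies, the inequality $D(\alpha\|\beta)\geq\Tr\alpha\log N-\log\Tr\beta N$ with $N=(M^{1/2})^{\otimes n}$ and Lemma~\ref{wm_lemma} give
\begin{equation}
D\big(\rho^{\otimes n}\big\|\omega_n\big)\geq\frac n2\big(\Tr\rho\log M-\log\hs(M)\big)\geq\frac n2\big(\Tr\rho\log M-\hs(M)+1\big)\,.
\end{equation}
Therefore
\begin{equation}
2x\geq\sup_{M>0}\,\min_{\omega\in\SEP}\big\{\Tr\rho\log M-\Tr\omega M+1\big\}=\min_{\omega\in\SEP}\DM(\rho\|\omega)\,.
\end{equation}
The equality is Sion's minimax theorem: the expression is concave in $M$ and affine in $\omega$, and $\SEP$ is compact. Applying Lemma~\ref{gap_lemma} to a minimiser, with $m=2x$ (or $m\to0^+$ if $x=0$), proves~\eqref{large} and~\eqref{small}.

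For a general state, apply this to $\Lambda_k(\rho)$. Both right-hand sides are increasing in $x$, and $\Er(\Lambda_k(\rho))\leq x$. The claim then follows from~\eqref{ER_approx}.

\smallskip
To prove~(a) we adapt the antisymmetric example of Vollbrecht and Werner~\cite{VW}. Let $m\geq1$ be an integer and $d=2m$. Give $\wedge^m\mathds{C}^d$ to Alice and $\mathds{C}^d$ to Bob. The projector onto $\wedge^{m+1}\mathds{C}^d$ is
\begin{equation}
P=\frac{1}{m+1}\Big(\id-\sum\nolimits_{j=1}^mF_j\Big)\,,
\end{equation}
where $F_j$ swaps Alice's $j$-th tensor factor with Bob's system. A swap has non-negative expectation on product states, so $\hs(P)\leq\frac{1}{m+1}$. Hence $\rho\coloneqq P/\Tr P$ satisfies $E_R(\rho)\geq\log(m+1)$.

On two copies, let each party prepare the standard maximally entangled state of its own two systems. Since $P$ is real, this product state has weight
\begin{equation}
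\frac{\Tr P}{d\binom dm}=\frac{d-m}{d(m+1)}=\frac{1}{2(m+1)}
\end{equation}
on $P\otimes P$. Now twirl the two copies independently over $U(d)$. The space $\wedge^m\mathds{C}^d\otimes\mathds{C}^d$ is the sum of two inequivalent irreducible representations, so the resulting separable state dominates $\rho^{\otimes2}/(2(m+1))$. Thus $\Er(\rho)\leq\frac12\log(2(m+1))$. The choice $m+1=\lfloor e^{2x}/2\rfloor\geq e^{2x}/4$ proves~(a).

\smallskip
For~(b) we use the fact that a mixture of tensor powers can be much closer to $\rho^{\otimes n}$ than any single tensor power~\cite{BBH}. (Two-qubit states are also known to violate the additivity of the Rains bound~\cite{WangDuan}.) Fix $c>1$, let $t\to0^+$, and set $q\coloneqq t^2/(1+t^2)$, $p\coloneqq c^2q$, and $w\coloneqq2t/(1+t)^2$. With $\pi\coloneqq\frac12(\ketbra{01}+\ketbra{10})$, define
\begin{equation}
\begin{aligned}
\rho&\coloneqq(1-w)\ketbra{u}+w\pi\,,&\ket{u}&\coloneqq\sqrt{1-p}\,\ket{00}+\sqrt p\,\ket{11}\,,\\
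\omega_\theta&\coloneqq(1-w)\ketbra{v_\theta}+w\pi\,,\quad&\ket{v_\theta}&\coloneqq\sqrt{1-q}\,\ket{00}+e^{i\theta}\sqrt q\,\ket{11}\,.
\end{aligned}
\end{equation}
The state $\omega_\theta$ is separable: it is the uniform mixture over $\phi$ of the product vectors
\begin{equation}
\frac{1}{1+t}\big(\ket0+\sqrt t\,e^{i\phi}\ket1\big)\otimes\big(\ket0+\sqrt t\,e^{i(\theta-\phi)}\ket1\big)\,.
\end{equation}

We compare $\rho^{\otimes n}$ with $\int\frac{\dd\theta}{2\pi}\,\omega_\theta^{\otimes n}$. Both states are block diagonal according to which copies lie in the support of $\pi$. The blocks have equal weights, and the states agree on those copies. On the remaining $\ell\leq n$ copies, the average of $\ketbra{v_\theta}^{\otimes\ell}$ is diagonal in the Dicke basis, with the binomial probabilities $B_{\ell,q}(j)$ as eigenvalues. The vector $\ket{u}^{\otimes\ell}$ has amplitudes $\sqrt{B_{\ell,p}(j)}$ in that basis. The relative entropy within the block is therefore
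\begin{equation}
-\sum\nolimits_jB_{\ell,p}(j)\log B_{\ell,q}(j)\leq\ell\,d_2(p\|q)+\log(\ell+1)\,,
\end{equation}
and consequently
\begin{equation}
\Er(\rho)\leq x_t\coloneqq d_2(p\|q)=(1+o(1))\big(c^2\log c^2-c^2+1\big)\,t^2\,.
\label{qubit_upper}
\end{equation}

We claim that, uniformly over separable $\omega$,
\begin{equation}
D(\rho\|\omega)\geq(1-o(1))\,(c-1)^2\,t^2\log\frac{1}{t^2}\,.
\label{qubit_lower}
\end{equation}
Averaging over opposite local phase rotations leaves $\rho$ fixed. We may thus assume that $\omega=(1-y)\Omega+y_1\ketbra{01}+y_2\ketbra{10}$, where $y=y_1+y_2$ and $\Omega$ is a state on the span of $\ket{00}$ and $\ket{11}$. Writing $u=\ketbra{u}$, we have
\begin{equation}
D(\rho\|\omega)\geq d_2(w\|y)+(1-w)\,D(u\|\Omega)\,.
\label{qubit_split}
\end{equation}
We may also assume that $D(\rho\|\omega)\leq t^{3/2}$, since otherwise~\eqref{qubit_lower} is clear. Then $d_2(w\|y)\geq(\sqrt w-\sqrt y)^2$ forces $y=(2+o(1))t$. Positivity of the partial transpose of $\omega$ gives
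\begin{equation}
|\braket{00|\Omega|11}|\leq\frac{\sqrt{y_1y_2}}{1-y}\leq(1+o(1))\,t\,.
\end{equation}
The corresponding entry of $u$ is $(c+o(1))t$, so $\frac12\|u-\Omega\|_1\geq(c-1-o(1))t$.

Let $\lambda\leq\frac12$ be the smaller eigenvalue of $\Omega$, and let $s$ be the weight of $u$ on the associated eigenvector. Then $\frac12\|u-\Omega\|_1\leq\sqrt s+\lambda$ and
\begin{equation}
D(u\|\Omega)=-(1-s)\log(1-\lambda)-s\log\lambda\geq\max\{\lambda,\ s\log2,\ h_2(s)\}\,,
\end{equation}
where $h_2$ is the binary entropy. By~\eqref{qubit_split}, both $\lambda$ and $s$ are $O(t^{3/2})$. It follows that $(c-1-o(1))^2t^2\leq s\leq\frac12$, and the term $h_2(s)$ yields~\eqref{qubit_lower}.

Finally, $x_t$ takes all sufficiently small positive values, and $(c-1)^2/(c^2\log c^2-c^2+1)\to\frac12$ as $c\to1^+$. Hence~\eqref{qubit_upper} and~\eqref{qubit_lower} prove~(b).
\end{proof}

\section{Applications}

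Throughout this section, states are arbitrary density operators of $K\geq2$ parties with separable Hilbert spaces, except in Section~\ref{sec:axioms}.

\subsection{Finite-dimensional approximation}\label{sec:approx}

Our first application says that the limit of many copies always commutes with the removal of a dimension cutoff.

\begin{thm}\label{approx_thm}
For every state $\rho$ and every sequence of truncations as in~\eqref{truncation},
\begin{equation}
\Er(\rho)=\lim_{k\to\infty}\Er\big(\Lambda_k(\rho)\big)=\sup_k\Er\big(\Lambda_k(\rho)\big)\in[0,\infty]\,.
\end{equation}
\end{thm}

The proof uses an estimate of the truncation error for $\Er$ in terms of that for $E_R$. Let $H_k(\rho)$ be the Shannon entropy of the joint outcome when each party $i$ measures $\{P_k^{(i)},\id-P_k^{(i)}\}$. There are at most $2^K$ outcomes, so $H_k$ is continuous in $\rho$, and $H_k(\rho)\to0$ as $k\to\infty$.

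\begin{lemma}\label{trunc_lemma}
If $E_R(\rho)<\infty$, then
\begin{equation}
0\leq\Er(\rho)-\Er\big(\Lambda_k(\rho)\big)\leq E_R(\rho)-E_R\big(\Lambda_k(\rho)\big)+H_k(\rho)\,.
\label{trunc_bound}
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is monotonicity. For the second we use the following identity~\cite[Theorem~5.15]{OP}: if the adjoint of a channel $\RR$ is a faithful normal conditional expectation, then all states $\alpha,\beta$ satisfy
\begin{equation}
D\big(\alpha\big\|\RR(\beta)\big)=D\big(\alpha\big\|\RR(\alpha)\big)+D\big(\RR(\alpha)\big\|\RR(\beta)\big)\,.
\label{chain}
\end{equation}
Let $\tau$ be a faithful separable state with $D(\rho\|\tau)<\infty$. Mixing in a small amount of a faithful product state shows that the infimum of $D(\rho\|\tau)$ over such $\tau$ is $E_R(\rho)$. Let $Q_s$ be the non-zero product projectors of the measurement defining $H_k$, labelled so that $Q_0=\Pi_k$. With $\tau_s\coloneqq Q_s\tau Q_s/\Tr[Q_s\tau]$, define the free channels
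\begin{equation}
\PP(X)\coloneqq\sum_sQ_sXQ_s\,,\qquad\RR(X)\coloneqq Q_0XQ_0+\sum_{s\neq0}\Tr[Q_sX]\,\tau_s\,.
\end{equation}
Their adjoints, and the tensor powers of these, are faithful normal conditional expectations. Note that $\RR(\tau)=\PP(\tau)$.

The states $\RR(\rho)$ and $\Lambda_k(\rho)$ can be converted into each other by free channels of the form $X\mapsto Q_0XQ_0+\Tr[(\id-Q_0)X]\chi$ with $\chi$ separable. They therefore have the same $E_R$ and the same $\Er$.

For any separable $\beta$ on $n$ copies, \eqref{chain}, the relation $\RR\circ\RR=\RR$ and data processing give
\begin{equation}
E_R\big(\rho^{\otimes n}\big)\leq D\big(\rho^{\otimes n}\big\|\RR^{\otimes n}(\beta)\big)\leq n\,D\big(\rho\big\|\RR(\rho)\big)+D\big(\RR(\rho)^{\otimes n}\big\|\beta\big)\,.
\end{equation}
Hence $\Er(\rho)-\Er(\Lambda_k(\rho))\leq D(\rho\|\RR(\rho))$. To bound the right-hand side, we write
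\begin{equation}
\begin{aligned}
D\big(\rho\big\|\RR(\rho)\big)+E_R\big(\Lambda_k(\rho)\big)&\overset{\text{(i)}}{\leq}D\big(\rho\big\|\RR(\rho)\big)+D\big(\RR(\rho)\big\|\RR(\tau)\big)\\
&\overset{\text{(ii)}}{=}D\big(\rho\big\|\PP(\rho)\big)+D\big(\PP(\rho)\big\|\PP(\tau)\big)\\
&\overset{\text{(iii)}}{\leq}H_k(\rho)+D(\rho\|\tau)\,.
\end{aligned}
\end{equation}
Step~(i) holds because $\RR(\tau)$ is separable. In~(ii), both sides equal $D(\rho\|\PP(\tau))$ by~\eqref{chain}. Step~(iii) is data processing, together with the identity $D\big(\psi\big\|(\PP\otimes\mathrm{id})(\psi)\big)=H_k(\rho)$ for a purification $\psi$ of $\rho$. Taking the infimum over $\tau$ proves~\eqref{trunc_bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx_thm}]
The sequence $\Er(\Lambda_k(\rho))$ is non-decreasing, with limit $x\leq\Er(\rho)$. If $x=\infty$, we are done. If $x<\infty$, Theorem~\ref{main_thm} applied to the truncations gives $E_R(\Lambda_k(\rho))\leq2x+\log(2x+2)+3$ for every $k$. By~\eqref{ER_approx}, $E_R(\rho)$ is then finite. Lemma~\ref{trunc_lemma} thus applies, and its right-hand side tends to zero, again by~\eqref{ER_approx}.
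\end{proof}

\subsection{Continuity of the regularised relative entropy of entanglement}\label{sec:cont}

It is shown in~\cite[Proposition~13]{BLT} that $E_R(\rho)-E_R(\sigma)$ is at most $\e\,\Em(\rho)$ plus a function of the trace distance $\e$ alone. A bound of the same form survives regularisation. Let $g(\e)\coloneqq(1+\e)\log(1+\e)-\e\log\e$.

\begin{prop}\label{semi_prop}
If $\frac12\|\rho-\sigma\|_1\leq\e$ with $\e\in(0,1]$, then
\begin{equation}
\Er(\rho)\leq\Er(\sigma)+\e\,\Em(\rho)+2g(\e)\,.
\end{equation}
\end{prop}

\begin{proof}
Truncation increases neither the trace distance nor $\Em$. By Theorem~\ref{approx_thm}, we may therefore work in finite dimensions. We replace one copy at a time, following~\cite{Christandl}, and estimate each step through a comparison state, in the spirit of~\cite{Sharp}.

Let $\rho\leq e^L\tau$ with $\tau$ separable and $L=\Em(\rho)$. Let $\xi$ be any state of some further copies. Let $\omega$ be a full-rank separable state of all copies, and let $\nu$ be its marginal on the copies that carry $\xi$. Set
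\begin{equation}
\omega'\coloneqq\frac{\omega+\e\,\tau\otimes\nu}{1+\e}\,,\qquad\omega''\coloneqq\frac{\rho\otimes\nu+\e\,\omega'}{1+\e}\,.
\end{equation}
Both states have marginal $\nu$, and $\omega'$ is separable. With $C\coloneqq(1+\e)e^L/\e$, we have $\e\omega'\leq(1+\e)\omega''\leq(C+\e)\omega'$. By operator monotonicity of the logarithm, the spectrum of $Y\coloneqq\log\omega''-\log\omega'$ lies in an interval of length
\begin{equation}
\log\Big(1+\frac C\e\Big)\leq L+2\log\frac{1+\e}{\e}\,.
\end{equation}
Operator monotonicity also gives $D(\rho\otimes\xi\|\omega'')\leq D(\xi\|\nu)+\log(1+\e)$, while data processing gives $D(\sigma\otimes\xi\|\omega'')\geq D(\xi\|\nu)$. Since $D(\alpha\|\omega')=D(\alpha\|\omega'')+\Tr\alpha Y$ for every state $\alpha$, we obtain
\begin{equation}
\begin{aligned}
E_R(\rho\otimes\xi)\leq D(\rho\otimes\xi\|\omega')&\leq D(\sigma\otimes\xi\|\omega')+\log(1+\e)+\e\Big(L+2\log\frac{1+\e}{\e}\Big)\\
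&\leq D(\sigma\otimes\xi\|\omega)+\e L+2g(\e)\,,
\end{aligned}
\end{equation}
where the last line uses $\omega\leq(1+\e)\omega'$. Optimising over $\omega$ yields $E_R(\rho\otimes\xi)\leq E_R(\sigma\otimes\xi)+\e L+2g(\e)$. We sum this over $\xi=\rho^{\otimes(j-1)}\otimes\sigma^{\otimes(n-j)}$ for $j=1,\dots,n$, divide by $n$, and let $n\to\infty$.
\end{proof}

We can now treat states of infinite robustness as well.

\begin{thm}\label{cont_thm}
Let $\rho_j\to\rho$ in trace norm. Then $\liminf_j\Er(\rho_j)\geq\Er(\rho)$. If $E_R(\rho)<\infty$, then also
\begin{equation}
\limsup_{j\to\infty}\Er(\rho_j)-\Er(\rho)\leq\limsup_{j\to\infty}E_R(\rho_j)-E_R(\rho)\,.
\label{jump}
\end{equation}
In particular, $E_R(\rho_j)\to E_R(\rho)<\infty$ implies $\Er(\rho_j)\to\Er(\rho)$.
\end{thm}

\begin{proof}
On a system of finite total dimension $d$ one has $\Em\leq\log d$. Proposition~\ref{semi_prop} thus shows that each function $\Er\circ\Lambda_k$ is continuous. By Theorem~\ref{approx_thm}, $\Er$ is their supremum, and so it is lower semi-continuous.

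For~\eqref{jump} we may assume that its right-hand side is finite. Lemma~\ref{trunc_lemma} then applies to $\rho_j$ for large $j$. Letting $j\to\infty$ at fixed $k$, and using the lower semi-continuity of $E_R$, we find
\begin{equation}
\limsup_j\Er(\rho_j)\leq\Er\big(\Lambda_k(\rho)\big)+\limsup_jE_R(\rho_j)-E_R\big(\Lambda_k(\rho)\big)+H_k(\rho)\,.
\end{equation}
The limit $k\to\infty$ gives~\eqref{jump}.
\end{proof}

Consequently, $\Er$ is continuous on every set of states on which $E_R$ is finite and continuous. No separate many-copy argument is needed.

\subsection{The generalised quantum Stein's lemma for all states}\label{sec:stein}

In entanglement testing, one must distinguish $\rho^{\otimes n}$ from an arbitrary separable state of $n$ copies. A test is an operator $0\leq T_n\leq\id$. Its type-I error is $1-\Tr T_n\rho^{\otimes n}$, and its worst-case type-II error is $\hs(T_n)$. Let $\beta_{n,\e}(\rho)$ be the infimum of the type-II error over tests with type-I error at most $\e$.

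\begin{thm}\label{stein_thm}
Let $\rho$ be any state, and let $r$ be a real number.
\begin{itemize}
\item[(a)] If $r<\Er(\rho)$, there are tests with $\Tr T_n\rho^{\otimes n}\to1$ and $\hs(T_n)\leq e^{-nr}$.
\item[(b)] If $r>\Er(\rho)$, all tests with $\hs(T_n)\leq e^{-nr}$ for large $n$ satisfy $\Tr T_n\rho^{\otimes n}\to0$.
\end{itemize}
Thus $\lim_n-\frac1n\log\beta_{n,\e}(\rho)=\Er(\rho)\in[0,\infty]$ for every $\e\in(0,1)$.
\end{thm}

\begin{proof}
Under the assumption $E_R(\rho)<\infty$, Gao proves~(a) and~(b), as well as the statement
\begin{equation}
\lim_{n\to\infty}\,\inf_{\omega\in\SEP}\Tr\big(\rho^{\otimes n}-e^{nr}\omega\big)_+=0\qquad\text{for } r>\Er(\rho)\,;
\label{gao}
\end{equation}
see~\cite[Theorem~1.2 and Corollary~3.6]{Gao}. The hypothesis of~(b) already implies $E_R(\rho)<\infty$, so only~(a) requires an argument.

By Theorem~\ref{approx_thm}, there is a $k$ with $r<\Er(\Lambda_k(\rho))$. Let $T_n'$ be tests as in~(a) for the finite-dimensional state $\Lambda_k(\rho)$, and put $T_n\coloneqq(\Lambda_k^\dagger)^{\otimes n}(T_n')$. The type-I error is unchanged, and $\hs(T_n)\leq\hs(T_n')$ because $\Lambda_k$ is free.
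\end{proof}

The proof also shows that every exponent below $\Er(\rho)$ can be achieved with a local dimension cutoff that does not depend on $n$.

\subsection{Transformation rates without regularity assumptions}\label{sec:rates}

A rate $R>0$ is \deff{achievable} for the transformation $\rho\to\sigma$ if there are admissible channels $\Phi_n$ such that
\begin{equation}
\frac12\Big\|\Phi_n\big(\rho^{\otimes n}\big)-\sigma^{\otimes\lceil Rn\rceil}\Big\|_1\longrightarrow0\,.
\label{error}
\end{equation}
The transformation rate is the supremum of the achievable rates, or zero if there are none. We consider three increasing classes of operations. The first is LOCC. The second consists of the \deff{non-entangling} (NE) channels, which map separable states to separable states. The third consists of the \deff{asymptotically non-entangling} (ANE) sequences~\cite{BP-rev}, for which $\delta_n\coloneqq\sup_{\omega\in\SEP}\Em(\Phi_n(\omega))$ tends to zero.

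\begin{thm}\label{rate_thm}
Let $\rho$ be any state and $\sigma$ any entangled state of the same $K$ parties, and assume that $\Er(\rho)$ and $\Er(\sigma)$ are not both infinite. Then
\begin{equation}
R_{\mathrm{LOCC}}(\rho\to\sigma)\leq R_{\mathrm{NE}}(\rho\to\sigma)\leq R_{\mathrm{ANE}}(\rho\to\sigma)=\frac{\Er(\rho)}{\Er(\sigma)}\,.
\end{equation}
At any rate above this quotient, the error in~\eqref{error} tends to $1$ for every ANE sequence.
\end{thm}

This removes the assumption $\Em(\sigma)<\infty$ from~\cite[Proposition~16]{BLT}. Taking $K=2$ and $\rho$ an ebit, we see that $\Er$ is a lower bound on the entanglement cost of every state. In particular, if a single copy of $\sigma$ has infinite $E_R$, then no finite number of ebits per copy suffices to prepare it, even with a fixed error smaller than one.

\begin{proof}[Proof of Theorem~\ref{rate_thm}]
The quotient is well defined by Remark~\ref{faithful_rem}, and the two inequalities follow from the inclusions between the classes. Write $m\coloneqq\lceil Rn\rceil$.

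Suppose that $R\,\Er(\sigma)>\Er(\rho)$. Choose $r<\Er(\sigma)$ and $a$ with $\Er(\rho)<a<Rr$. Theorem~\ref{stein_thm}(a) provides tests $T_m$ with $\Tr T_m\sigma^{\otimes m}\to1$ and $\hs(T_m)\leq e^{-mr}$. For an ANE sequence and large $n$,
\begin{equation}
\hs\big(\Phi_n^\dagger(T_m)\big)\leq e^{\delta_n-mr}\leq e^{-na}\,.
\end{equation}
Theorem~\ref{stein_thm}(b) now gives $\Tr T_m\Phi_n(\rho^{\otimes n})\to0$. The error in~\eqref{error} therefore tends to $1$.

Suppose instead that $R\,\Er(\sigma)<\Er(\rho)$. We follow the construction of Brand\~ao and Plenio~\cite{BP-rev}. Choose $r>\Er(\sigma)$ and $b$ with $Rr<b<\Er(\rho)$. By~\eqref{gao}, there are separable states $\pi_n$ and operators $\Delta_n\geq0$ such that
\begin{equation}
\sigma^{\otimes m}\leq S_n+\Delta_n\,,\qquad S_n\coloneqq e^{mr}\pi_n\,,\qquad\Tr\Delta_n\to0\,.
\end{equation}
As in the smoothing lemma of Datta and Renner~\cite{DR}, let $G_n$ be a contraction with $G_n(S_n+\Delta_n)^{1/2}=S_n^{1/2}$. Then $G_n\sigma^{\otimes m}G_n^\dagger\leq S_n$, and
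\begin{equation}
\begin{aligned}
\tfrac12\big\|(\id-G_n)(\sigma^{\otimes m})^{1/2}\big\|_2^2&\leq\Tr\big[(\id-\operatorname{Re}G_n)(S_n+\Delta_n)\big]\\
&=\Tr(S_n+\Delta_n)-\Tr S_n^{1/2}(S_n+\Delta_n)^{1/2}\leq\Tr\Delta_n\,.
\end{aligned}
\end{equation}
Normalising $G_n\sigma^{\otimes m}G_n^\dagger$ thus produces states $\sigma_n$ with $\|\sigma_n-\sigma^{\otimes m}\|_1\to0$ and $\sigma_n\leq2e^{mr}\pi_n$ for large $n$.

Let $T_n$ be tests for $\rho$ with exponent $b$, as in Theorem~\ref{stein_thm}(a), and set
\begin{equation}
\Phi_n(X)\coloneqq\Tr[T_nX]\,\sigma_n+\Tr[(\id-T_n)X]\,\pi_n\,.
\end{equation}
These channels satisfy~\eqref{error}. Every separable $\omega$ obeys $\Phi_n(\omega)\leq(1+2e^{mr-nb})\pi_n$, so the sequence is ANE.
\end{proof}

\subsection{The Brand\~ao--Plenio axioms do not suffice}\label{sec:axioms}

In finite dimensions, the generalised Stein's lemma holds for all sets of free states $\mathcal{F}_n$ that satisfy the \deff{Brand\~ao--Plenio axioms}~\cite{BP-Stein}. These require the sets to be closed and convex, to contain the tensor powers of a faithful state, and to be stable under tensor products, partial traces, and permutations. One may ask whether Theorems~\ref{cont_thm} and~\ref{stein_thm} are equally general.

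They are not. Let $\mathcal{F}_n$ consist of the states of $n$ bosonic modes that commute with the total photon number. These sets satisfy all the axioms. The associated regularised relative entropy is known to vanish when the photon number is bounded~\cite{GMS}, so no analogue of Theorem~\ref{main_thm} holds for them.

\begin{prop}
There is a pure one-mode state $\psi$ with $\inf_{\omega\in\mathcal{F}_n}D(\psi^{\otimes n}\|\omega)=\infty$ for all $n$, whose Stein exponent against $(\mathcal{F}_n)_n$ is zero for every $\e\in(0,1)$. Moreover, $\psi$ is a limit of states whose regularised relative entropy from $(\mathcal{F}_n)_n$ is zero.
\end{prop}

\begin{proof}
Let $\ket\psi=\sum_{j\geq3}\sqrt{p_j}\ket j$, with $p_j$ proportional to $1/\big(j(\log j)^2\log\log j\big)$. The Shannon entropy $H(p)$ is infinite. Every $\omega\in\mathcal{F}_1$ is diagonal in the Fock basis, so $D(\psi\|\omega)=-\sum_jp_j\log\omega_{jj}\geq H(p)=\infty$. Data processing extends this to all $n$.

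Let $\psi_J$ be the normalised projection of $\psi$ onto at most $J$ photons. The pinching inequality gives $\psi_J^{\otimes n}\leq(nJ+1)\,\omega_{n,J}$ for some $\omega_{n,J}\in\mathcal{F}_n$. For fixed $J$, the regularised relative entropy of $\psi_J$ is therefore zero, and $\psi_J\to\psi$.

Now fix $\delta>0$ and take $J=\lceil e^{\delta n}\rceil$. Then
\begin{equation}
1-|\braket{\psi_J|\psi}|^{2n}\leq n\sum\nolimits_{j>J}p_j=O(1/\log n)\,.
\end{equation}
A test with type-II error at most $e^{-2\delta n}$ thus accepts $\psi^{\otimes n}$ with probability at most $(nJ+1)e^{-2\delta n}+o(1)$, which tends to zero. Since $\delta$ is arbitrary, the Stein exponent vanishes.
\end{proof}

\section{Conclusion}

The single-copy and regularised relative entropies of entanglement control each other uniformly in the dimension. As a result, lower semi-continuity, the Stein's lemma, and the formula for transformation rates extend to infinite-dimensional systems without regularity assumptions.

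Two quantitative questions about Theorem~\ref{main_thm} remain. We do not know whether the logarithmic term in~\eqref{large} is necessary, and we have only placed the optimal coefficient of $x\log(1/x)$ between $\frac12$ and $1$. Theorem~\ref{rate_thm} says nothing about transformations between two states of infinite entanglement, for which a finer invariant is needed.

It would also be interesting to know whether a bound of the type~\eqref{large} holds for the relative entropy distance from states with positive partial transpose, or between the entanglement of formation and the entanglement cost. The latter would be a natural route to removing the finite-entropy hypothesis from the formula for the entanglement cost in~\cite{YKHL}.

\appendix

\section{Proof of Lemma~\ref{wm_lemma}}\label{app}

We may assume that $M\neq0$. Let $\ket T\coloneqq(M^{1/2}\otimes\id)\sum_j\ket{jj}$. We regard it as a vector in $V=V_1\otimes\dots\otimes V_{K+1}$, where the purifying system is the last party. Let $\mathcal{X}_m$ be the compact set of operators $X=X_1\otimes\dots\otimes X_{K+1}$, where $X_i$ acts on $V_i^{\otimes m}$ and $\|X_i\|_2=1$. Define
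\begin{equation}
q_m\coloneqq\max_{X\in\mathcal{X}_m}\operatorname{Re}\braket{T^{\otimes m}|X|T^{\otimes m}}\,.
\end{equation}
Choosing rank-one projectors shows that $\hs(M^{\otimes m})\leq q_m$. For $m=1$, optimise over the last party and write $Z=X_1\otimes\dots\otimes X_K$. Since $ZZ^\dagger$ and $Z^\dagger Z$ are product states,
\begin{equation}
q_1^2=\max_Z\Tr Z^\dagger MZM\leq\max_Z\|MZ\|_2\|ZM\|_2\leq\hs(M^2)\,.
\end{equation}
As $\hs$ is super-multiplicative, it suffices to prove that $q_m\leq\mathrm{poly}(m)\,q_1^m$ for infinitely many $m$. We take $m=p+3$, where $p\geq5$ is prime and $m>\max_i(\dim V_i)^2$.

\emph{Reflections.} Let $\Gamma_r$ denote transposition of the first $r$ copies in a product basis, where $0\leq r\leq m$. For $X\in\mathcal{X}_m$, write $Y\coloneqq X^{\Gamma_r}=U|Y|$ with $U$ unitary, and set $X^+\coloneqq|Y|^{\Gamma_r}$ and $X^-\coloneqq|Y^\dagger|^{\Gamma_r}$. Call a non-empty compact subset of $\mathcal{X}_m$ \emph{stable} if it is closed under $X\mapsto X^\pm$ for all $r$, and under left and right multiplication by permutations of the copies. These operations act party by party, so $\mathcal{X}_m$ is stable.

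For $\ell\geq1$ and $w\in V^{\otimes\ell}$, let $f_w(X)\coloneqq\operatorname{Re}\braket{w^{\otimes m}|X^{\otimes\ell}|w^{\otimes m}}$, where we identify $(V^{\otimes m})^{\otimes\ell}$ with $(V^{\otimes\ell})^{\otimes m}$. This function is invariant under multiplication of $X$ by permutations. With $\Omega_w\coloneqq\bar w^{\otimes r}\otimes w^{\otimes(m-r)}$, expanding the square gives
\begin{equation}
f_w(X^+)+f_w(X^-)-2f_w(X)=\big\|(|Y|^{1/2})^{\otimes\ell}\big(\id-(U^\dagger)^{\otimes\ell}\big)\Omega_w\big\|^2\geq0\,.
\label{reflection}
\end{equation}
Hence the maximisers of $f_w$ on a stable set form a stable set. In particular, the maximisers defining $q_m$ form a stable set. By compactness and Zorn's lemma, it contains a minimal stable set $\mathcal{K}$. Every $f_w$ is constant on $\mathcal{K}$.

\emph{Rigidity.} For $X\in\mathcal{K}$, the right-hand side of~\eqref{reflection} vanishes, so $|Y|^{\otimes\ell}\Omega_w=(Y^\dagger)^{\otimes\ell}\Omega_w$. The vectors $\Omega_w$ span the subspace invariant under $G=S_r\times S_{m-r}$. Therefore
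\begin{equation}
\sum\nolimits_{\pi\in G}(|Y|\pi)^{\otimes\ell}=\sum\nolimits_{\pi\in G}(Y^\dagger\pi)^{\otimes\ell}\qquad\text{for all }\ell\,.
\end{equation}
Every polynomial in the matrix entries thus has the same sum over these two finite families. By interpolation, $|Y|=Y^\dagger\pi$ for some $\pi\in G$, so $\pi^{-1}Y$ is Hermitian. Undoing the partial transposition, we find that $\pi_2X\pi_1^{-1}$ is Hermitian for some $\pi_1\in S_r$ and $\pi_2\in S_{m-r}$.

\emph{Symmetry.} The case $r=0$ shows that $\mathcal{K}$ contains an operator $X$ all of whose factors $X_i$ are positive semi-definite. Fix such an $X$. Given $r$-element sets $I,J\subseteq\{1,\dots,m\}$, choose permutations $\alpha,\beta$ with $\alpha(I)=\beta(J)=\{1,\dots,r\}$. Apply the previous step to $\alpha X\beta^{-1}$ and conjugate by $(\pi_2\alpha)^{-1}$. This shows that $X\zeta$ is Hermitian, where $\zeta\coloneqq(\pi_1\beta)^{-1}\pi_2\alpha$ maps $I$ to $J$. Then
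\begin{equation}
X^2=(X\zeta)(X\zeta)^\dagger=(X\zeta)^\dagger(X\zeta)=\zeta^{-1}X^2\zeta\,,
\end{equation}
so $\zeta$ commutes with $X$, and hence with each $X_i$.

The permutations commuting with all $X_i$ thus form a group that is transitive on subsets of each size. Transitivity on pairs makes it primitive. Its order is divisible by $\binom m4$ and hence by $p$, so it contains a $p$-cycle, because $2p>m$. By Jordan's theorem~\cite[Theorem~13.9]{Wielandt}, a primitive group of degree $m$ containing a cycle of prime length at most $m-3$ contains the alternating group. So each $X_i\in\mathrm{End}(V_i)^{\otimes m}$ is invariant under even permutations. Since $m>\dim\mathrm{End}(V_i)$, every multi-index has a repeated entry, and $X_i$ is fully symmetric.

\emph{Reduction to one copy.} Let $D_i$ be the dimension of the symmetric subspace of $\mathrm{End}(V_i)^{\otimes m}$, which is polynomial in $m$. Integrating over the Hilbert--Schmidt unit sphere of $\mathrm{End}(V_i)$, we have
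\begin{equation}
X_i=D_i\int\dd u\,\langle u^{\otimes m},X_i\rangle\,u^{\otimes m}\,,\qquad D_i\int\dd u\,\big|\langle u^{\otimes m},X_i\rangle\big|\leq\sqrt{D_i}\,.
\end{equation}
Substituting these expansions gives $q_m\leq q_1^m\prod_i\sqrt{D_i}$, as required. \qed

\end{document}
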